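\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Es}{\mathbb{E}}
\newcommand{\Ps}{\mathbb{P}}
\newcommand{\Qs}{\mathbb{Q}}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Uc}{\mathcal{U}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}

\title{Robust fixed-lag smoothing: a solution of nominal order and a sharp tolerance threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yi and Zorzi defined a robust fixed-lag smoother through a minimax game with a Kullback--Leibler tolerance $c$ at each step. For a state of dimension $n$ and a lag $L$, their theorem solves the game by a Riccati iteration of order $(L+1)n$. We show that an iteration of order $n$ gives the same solution, at a cost per sample independent of $L$ instead of quadratic in $L$. We then determine how the solution depends on the lag. Let $r$ be the spectral radius of the nominal Kalman predictor and $c^\star=\frac12(r^{-2}-1+2\ln r)$. If $c<c^\star$, the long-run value of the game is bounded uniformly in the lag and in the prior, and the robust smoother approaches the standard one exponentially fast in $L$. If $c>c^\star$, the long-run value for the worst prior grows at least exponentially in $L$. For observable models, so does the actual error under the nominal model, and we find the exact growth rate for all but at most $n$ tolerances. Two examples illustrate the threshold.
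\end{abstract}

\end{frontmatter}

\section{Introduction}

A fixed-lag smoother delays its estimate in order to make it more accurate: the state $x_s$ is estimated only when $y_{s+L-1}$ is available. If the model is known, a longer lag never increases the mean square error, and the remaining improvement decays at a rate set by the poles of the Kalman filter \cite{Moore,AM}. One therefore takes $L$ as large as the application and the computing budget allow. It is natural to ask whether the same rule applies to smoothers designed for uncertain models.

Robust estimation under relative entropy constraints goes back to risk sensitive filtering and its minimax interpretation \cite{Whittle,HS}. Levy and Nikoukhah solved the static Gaussian game in \cite{LN04}, and in \cite{LN13} they introduced a recursive version with a separate Kullback--Leibler (KL) tolerance for each time step. Their filter was extended to other divergences in \cite{Z17} and to degenerate densities in \cite{YZdeg}. Its convergence for sufficiently small tolerances was proved in \cite{ZL,Zconv,YZdeg}. None of these works involves a lag.

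The closest work to ours is that of Yi and Zorzi \cite{YZ}, who posed the corresponding fixed-lag smoothing game. Their main theorem gives a saddle point through a distorted Riccati iteration of order $(L+1)n$. Exploiting its block structure, they reduce the cost per sample from $O(L^3)$ to $O(L^2)$. The theorem does not say how large the value of the game or the error of the smoother can become. To our knowledge, their dependence on $L$ has not been determined since.

In this paper we strengthen that theorem in two ways. First, we solve the same game by a Riccati iteration of order $n$ (Theorem~\ref{thm:reduced}), with a cost per sample which does not depend on $L$ (Proposition~\ref{prop:cost}). Second, we use the reduced form to find the exact tolerance $c^\star$ at which long lags stop being safe (Theorem~\ref{thm:threshold}). Consider the long-run mean square error added by the robust smoother to that of the standard one, under the nominal model and for the worst prior. For an observable model satisfying the hypotheses of \cite{YZ}, this excess error is, up to powers of $L$, of order
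\[
r^{2L}\quad\text{if } c<c^\star,\qquad\qquad \mu(c)^{-2L}\quad\text{if } c>c^\star,
\]
with at most $n$ exceptional values of $c$. Here $r<1$ is the largest modulus of a pole of the Kalman predictor, and $\mu(c)\le r$ is an explicit step function whose values are moduli of such poles. Thus the robust correction vanishes as the lag grows if $c<c^\star$, and it can dominate the error if $c>c^\star$.

Several ingredients come from earlier work. The solution of a single stage of the game (Lemma~\ref{lem:stage}) is essentially that of \cite{LN04,YZdeg,YZ}. Riccati equations of the order of the plant are known for $H_\infty$ fixed-lag smoothing \cite{TM,ZXSZ}, where the attenuation level is fixed in advance. Our implementation combines the associative Gaussian elements of \cite{SG} with sliding window aggregation \cite{THS,MR}; a lag-independent cost for ensemble smoothers was obtained in \cite{RM}. Our upper bounds use a comparison with exponential data weighting, see \cite[Ch.~6]{AM}. The reduction of the KL game, the threshold and the matching rates are the contributions of this paper.

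Section~\ref{sec:problem} states the game and Section~\ref{sec:smoothing} derives its solution of order $n$. Section~\ref{sec:impl} gives the implementation. Section~\ref{sec:lag} proves the threshold theorem, Section~\ref{sec:examples} applies it to two examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

The nominal model is
\begin{equation}\label{model}
x_{t+1}=Ax_t+Bv_t,\qquad y_t=Cx_t+Dv_t,\qquad t\ge0,
\end{equation}
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$ and independent vectors $v_t\sim\Nc(0,I)$. We assume $R:=DD^\top>0$. As in the filtering paper \cite{YZdeg}, we need neither $BD^\top=0$ nor $\operatorname{rank}B=n$, both of which are assumed in \cite{YZ}. We set
\[
\bar A=A-BD^\top R^{-1}C,\qquad \bar Q=B(I-D^\top R^{-1}D)B^\top,
\]
and $Y_t=(y_0,\dots,y_t)$. The symbols $\Ps$ and $\Es$ without subscript refer to the nominal model, and $\|\cdot\|$ is the Euclidean or the spectral norm.

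Fix a lag $L\ge1$. The vector $\xi_t=[\,x_t^\top\;\cdots\;x_{t-L}^\top\,]^\top$ obeys
\[
\xi_{t+1}=\tilde A\xi_t+\tilde Bv_t,\qquad y_t=\tilde C\xi_t+Dv_t,\qquad x_{t-L+1}=\tilde H\xi_{t+1},
\]
where the first block follows (\ref{model}), the other blocks are shifted, and $\tilde H$ selects the last block. The prior is $\xi_0\sim\pi_0=\Nc(\hat\xi_0,\tilde V_0)$ with $\tilde V_0\ge0$, independent of the noise. Its first marginal is denoted by $x_0\sim\Nc(\bar x_0,P_0)$. We call the prior \emph{standard} if $x_0$ is independent of $x_{-1},\dots,x_{-L}$. The theorem of \cite{YZ} covers every $\tilde V_0>0$, while the algorithms there are started from a standard prior.

At time $t$ we are given a law $\pi_t$ for $\xi_t$, which depends on $Y_{t-1}$. Let $\Ps_t$ be the law of $(\xi_t,x_{t+1},y_t)$ obtained from $\pi_t$ by one nominal transition. For a tolerance $c_t>0$, the ambiguity set is $\mathcal B_t=\{\Qs:\KL(\Qs\|\Ps_t)\le c_t\}$, where $\KL$ is the KL divergence. The game is
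\begin{equation}\label{game}
\min_{g}\max_{\Qs\in\mathcal B_t}J_t(\Qs,g),\qquad
J_t(\Qs,g)=\tfrac12\Es_{\Qs}\|x_{t-L+1}-g(y_t)\|^2,
\end{equation}
where $g$ ranges over the Borel maps. The next law $\pi_{t+1}$ is the conditional law of $\xi_{t+1}$ given $y_t$ under the least favorable $\Qs$. This is the game of \cite{YZ}, where $\Qs$ is written as $\tilde\phi_t(z_t|\xi_t)\tilde f_t(\xi_t|Y_{t-1})$ and the normalization is imposed on this product.

\begin{prob}
Solve (\ref{game}) by a recursion whose order and cost do not depend on $L$. Find the tolerances for which its value and the smoothing error remain bounded as $L$ grows.
\end{prob}

\section{Robust smoothing}\label{sec:smoothing}

Let $\delta(u)=\frac12(u-1-\ln u)$, which increases from $0$ to $\infty$ on $[1,\infty)$. For $c>0$, define $\rho=\rho(c)>1$ by
\[
\delta(\rho)=c .
\]
Let $S\ge0$ be a nonzero $n\times n$ matrix with eigenvalues $\sigma_i$. The function $\theta\mapsto\sum_i\delta\big((1-\theta\sigma_i)^{-1}\big)$ is continuous and strictly increasing from $0$ to $\infty$ on $[0,\|S\|^{-1})$. Hence it equals $c$ at a unique point $\theta_c(S)$, which is continuous in $S\neq0$. We put $\theta_c(0)=0$ and
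\[
\Psi_c(S)=S\big(I-\theta_c(S)S\big)^{-1}.
\]

\begin{lem}\label{lem:psi}
We have $S\le\Psi_c(S)\le\rho S$. If $S\ne0$, then $\det(I-\theta_c(S)S)\le\rho^{-1}$. If $S$ has rank one, then $\Psi_c(S)=\rho S$.
\end{lem}
\begin{pf}
Let $S\neq0$. The numbers $u_i=(1-\theta_c(S)\sigma_i)^{-1}\ge1$ satisfy $\sum_i\delta(u_i)=c$. Thus $u_i\le\rho$, with equality if $\sigma_i$ is the only nonzero eigenvalue. For $u,v\ge1$ we have $\delta(uv)-\delta(u)-\delta(v)=\frac12(u-1)(v-1)\ge0$. Hence $\delta(\prod_iu_i)\ge c$, that is, $\prod_iu_i\ge\rho$.\qed
\end{pf}

The next lemma is the one-stage result of \cite{LN04,YZdeg,YZ}. We prove it in the form that we need.

\begin{lem}\label{lem:stage}
Let $\pi_t=\Nc(\hat\xi_t,\tilde V_t)$, and let $\Nc(\hat\xi_{t+1},\tilde P_{t+1})$ be the conditional law of $\xi_{t+1}$ given $y_t$ under $\Ps_t$. Put $S=\tilde H\tilde P_{t+1}\tilde H^\top$, $\theta=\theta_{c_t}(S)$ and
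\[
g^0(y_t)=\tilde H\hat\xi_{t+1},\qquad
\frac{d\Qs^0}{d\Ps_t}=\det(I-\theta S)^{1/2}\exp\Big(\frac\theta2\|x_{t-L+1}-g^0(y_t)\|^2\Big).
\]
Then $(\Qs^0,g^0)$ is a saddle point of (\ref{game}) with value $\frac12\tr\Psi_{c_t}(S)$. If $S\neq0$, it is unique up to null sets. Moreover, $\pi_{t+1}=\Nc(\hat\xi_{t+1},\tilde V_{t+1})$ with
\begin{equation}\label{Vaug}
\tilde V_{t+1}=\tilde P_{t+1}+\theta\tilde P_{t+1}\tilde H^\top(I-\theta S)^{-1}\tilde H\tilde P_{t+1}\ \ge\ \tilde P_{t+1}.
\end{equation}
\end{lem}
\begin{pf}
Under $\Ps_t$, the error $e=x_{t-L+1}-g^0(y_t)$ is $\Nc(0,S)$ and independent of $y_t$. If $S=0$, then $e=0$ under every $\Qs\in\mathcal B_t$ and the claims are clear. Let $S\neq0$. Under $\Qs^0$, $e$ is $\Nc(0,\Psi_{c_t}(S))$ and still independent of $y_t$. Therefore $\KL(\Qs^0\|\Ps_t)=c_t$ and
\[
J_t(\Qs^0,g)=\tfrac12\tr\Psi_{c_t}(S)+\tfrac12\Es_{\Qs^0}\|g(y_t)-g^0(y_t)\|^2 .
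\]
Let $\Qs\in\mathcal B_t$. The inequality $ab\le a\ln a-a+\exp(b)$, with $a=d\Qs/d\Ps_t$ and $b=\theta\|e\|^2/2$, shows that $J_t(\Qs,g^0)$ is finite. Then
\[
\theta\big(J_t(\Qs^0,g^0)-J_t(\Qs,g^0)\big)=\KL(\Qs\|\Qs^0)+c_t-\KL(\Qs\|\Ps_t)\ge\KL(\Qs\|\Qs^0).
\]
So each of $g^0$ and $\Qs^0$ is the unique best reply to the other. Since saddle points are interchangeable, there is no other saddle point. Finally, given $y_t$, write $\xi_{t+1}=\hat\xi_{t+1}+\tilde P_{t+1}^{1/2}w$ with $w\sim\Nc(0,I)$. The exponential weight keeps $w$ centered and changes its covariance to $(I-\theta\tilde P_{t+1}^{1/2}\tilde H^\top\tilde H\tilde P_{t+1}^{1/2})^{-1}$. The Woodbury identity gives (\ref{Vaug}).\qed
\end{pf}

When $S=0$ we select $\Qs^0=\Ps_t$, as in the lemma. By induction every $\pi_t$ is Gaussian, with a mean affine in the data and a covariance independent of the data. For $s\ge0$, consider the stage $t=s+L-1$, at which $x_s$ is estimated. We write $\hat x_s$ for the estimate, $S_s$ for the matrix $S$ of that stage, and
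\[
V_s=\Psi_{c_{s+L-1}}(S_s).
\]

We now introduce a model of order $n$. Start (\ref{model}) at time $s$ from a given state $x_s$. The window $(y_s,\dots,y_{s+L-1})$ has a positive definite covariance because $R>0$. Conditionally on the window, $(x_{s+1},y_{s+L})$ is Gaussian. We write its law as
\begin{equation}\label{reduced}
\begin{aligned}
x_{s+1}&=A_Lx_s+a_s+B_L\bar v_s,\\
y_{s+L}&=C_Lx_s+b_s+D_L\bar v_s,\qquad \bar v_s\sim\Nc(0,I).
\end{aligned}
\end{equation}
The four matrices do not depend on $s$, and $a_s,b_s$ are linear in the window. Explicit formulas are given in (\ref{coeff}) below. Since $v_{s+L}$ is independent of the window and of $x_{s+L}$, we have $D_LD_L^\top\ge R$. For $V\ge0$ define
\begin{align*}
\Lambda_L(V)&=C_LVC_L^\top+D_LD_L^\top,\\
G_L(V)&=(A_LVC_L^\top+B_LD_L^\top)\Lambda_L(V)^{-1},\\
\Rc_L(V)&=A_LVA_L^\top+B_LB_L^\top-G_L(V)\Lambda_L(V)G_L(V)^\top .
\end{align*}
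As a function of $x_s=x$, the likelihood of the window is proportional to $\exp(\eta_s^\top x-\frac12x^\top\Omega_Lx)$, where $\Omega_L\ge0$ and $\eta_s$ is linear in the window. We recall that, for $\Pi,\Omega\ge0$, weighting $\Nc(p,\Pi)$ by $\exp(\eta^\top x-\frac12x^\top\Omega x)$ and normalizing gives
\begin{equation}\label{bayes}
\Nc\big((I+\Pi\Omega)^{-1}(p+\Pi\eta),\ (I+\Pi\Omega)^{-1}\Pi\big).
\end{equation}

\begin{thm}\label{thm:reduced}
Let $DD^\top>0$, $\tilde V_0\ge0$, $L\ge1$, and let the tolerances $c_t>0$ be arbitrary. For every $s\ge0$, the minimax estimates of the game (\ref{game}) satisfy
\begin{equation}\label{recursion}
\begin{aligned}
V_s&=\Psi_{c_{s+L-1}}(S_s),\qquad \hat G_s=G_L(V_s),\qquad S_{s+1}=\Rc_L(V_s),\\
\hat x_{s+1}&=A_L\hat x_s+a_s+\hat G_s\,(y_{s+L}-C_L\hat x_s-b_s).
\end{aligned}
\end{equation}
The value of the stage at which $x_s$ is estimated is $\frac12\tr V_s$. For a standard prior,
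\begin{equation}\label{init}
\hat x_0=(I+P_0\Omega_L)^{-1}(\bar x_0+P_0\eta_0),\qquad S_0=(I+P_0\Omega_L)^{-1}P_0 .
\end{equation}
\end{thm}
\begin{pf}
Once $Y_k$ is fixed, the density $d\Qs^0/d\Ps_k$ of stage $k$ is a positive function $\varphi_k(x_{k-L+1})$ of a single state. We claim that $\Ps_t$ is a marginal of the probability measure proportional to
\begin{equation}\label{path}
\prod_{k<t}\varphi_k(x_{k-L+1})\;\Ps(dx_{-L}\cdots dx_{t+1}\,dy_t\mid Y_{t-1}).
\end{equation}
This holds for $t=0$. Suppose that it holds at time $t$. Multiply by $d\Qs^0/d\Ps_t$ and condition on $y_t$. The factors with $k<t$ do not depend on $y_t$, so $\pi_{t+1}$ is a marginal of the measure proportional to
\[
\prod_{k\le t}\varphi_k(x_{k-L+1})\;\Ps(dx_{-L}\cdots dx_{t+1}\mid Y_t).
\]
The noise $v_{t+1}$ is independent of all these variables. Appending a nominal transition therefore proves the claim at time $t+1$.

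Take $t=s+L$. The weight in (\ref{path}) involves only states $x_j$ with $j\le s$. Consequently it does not alter the conditional law of $(x_{s+1},y_{s+L})$ given $x_{-L},\dots,x_s$ and $Y_{t-1}$. By the Markov property of (\ref{model}), this law is (\ref{reduced}). By Lemma~\ref{lem:stage} at time $t-1$, the law of $x_s$ under $\pi_t$ is $\Nc(\hat x_s,V_s)$. Hence, under $\Ps_t$, the pair $(x_{s+1},y_{s+L})$ is distributed as in (\ref{reduced}) with $x_s\sim\Nc(\hat x_s,V_s)$ independent of $\bar v_s$. By Lemma~\ref{lem:stage} at time $t$, $\hat x_{s+1}$ and $S_{s+1}$ are the conditional mean and covariance of $x_{s+1}$ given $y_{s+L}$. This gives (\ref{recursion}).

The weights with $k\le L-2$ involve only states with negative index. For a standard prior, these states are independent of $x_0$ and of the observations. Then $\hat x_0$ and $S_0$ are the nominal conditional moments of $x_0$ given $Y_{L-1}$, and (\ref{init}) follows from (\ref{bayes}).\qed
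\end{pf}

\begin{rmk}\label{rmk:nominal}
The same proof with $\varphi_k\equiv1$ applies to the standard smoother $\check x_s=\Es[x_s|Y_{s+L-1}]$. Its error covariance satisfies $\check S_{s+1}=\Rc_L(\check S_s)$, and $\check x_s$ obeys the second line of (\ref{recursion}) with the gain $\check G_s=G_L(\check S_s)$. The nominal conditional law of $y_{s+L}$ given $Y_{s+L-1}$ is $\Nc(C_L\check x_s+b_s,\Lambda_L(\check S_s))$.
\end{rmk}

\section{Efficient implementation}\label{sec:impl}

In (\ref{recursion}), only $a_s$ and $b_s$ involve the whole window. We show how to update them at a constant cost.

To a block $y_i,\dots,y_{j-1}$ we attach the tuple $(\Phi,p,\Pi,\eta,\Omega)$ defined as follows. Given $x_i=x$ and the block, $x_j\sim\Nc(\Phi x+p,\Pi)$. The likelihood of the block is proportional to $\exp(\eta^\top x-\frac12x^\top\Omega x)$. The empty block has tuple $(I,0,0,0,0)$, and the single observation $y_t$ has tuple
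\[
\mathsf m_t=\big(\bar A,\ BD^\top R^{-1}y_t,\ \bar Q,\ C^\top R^{-1}y_t,\ C^\top R^{-1}C\big).
\]
By \cite[Lemma 8]{SG}, the tuple of a block 1 followed by a block 2 is given by the associative product $\star$ defined by
\begin{align*}
\Phi&=\Phi_2N\Phi_1, & p&=\Phi_2N(p_1+\Pi_1\eta_2)+p_2,\\
\Pi&=\Phi_2N\Pi_1\Phi_2^\top+\Pi_2, & \eta&=\Phi_1^\top N^\top(\eta_2-\Omega_2p_1)+\eta_1,\\
\Omega&=\Phi_1^\top N^\top\Omega_2\Phi_1+\Omega_1, & N&=(I+\Pi_1\Omega_2)^{-1}.
\end{align*}
These formulas extend to singular covariances by continuity.

Let $(\Phi,p,\Pi,\eta,\Omega)=\mathsf m_{s+1}\star\cdots\star\mathsf m_{s+L-1}$ and $M=(I+\bar Q\Omega)^{-1}$. We apply (\ref{bayes}) to the law of $x_{s+1}$ given $(x_s,y_s)$, and then propagate to $y_{s+L}$. This yields
\begin{equation}\label{coeff}
\begin{aligned}
&A_L=M\bar A,\qquad a_s=M(BD^\top R^{-1}y_s+\bar Q\eta),\qquad B_LB_L^\top=M\bar Q,\\
&C_L=C\Phi A_L,\qquad b_s=C(\Phi a_s+p),\qquad B_LD_L^\top=M\bar Q\Phi^\top C^\top,\\
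&D_LD_L^\top=C(\Phi M\bar Q\Phi^\top+\Pi)C^\top+R .
\end{aligned}
\end{equation}
Algorithm~\ref{alg} collects these steps.

\begin{algorithm}[h]
\caption{Robust fixed-lag smoother with a Riccati iteration of order $n$}\label{alg}
\begin{algorithmic}[1]
\Require $\bar x_0$, $P_0$, $c_t$, $y_0,y_1,\dots$
\Ensure $\hat x_s$, $s\ge0$
\State Accumulate $\mathsf m_0\star\cdots\star\mathsf m_{L-1}$ as the data arrive
\State Compute $\hat x_0$ and $S_0$ from (\ref{init})
\For{$s=0,1,\dots$}
\State Form $\mathsf m_{s+1}\star\cdots\star\mathsf m_{s+L-1}$ as in the proof of Proposition~\ref{prop:cost}
\State Evaluate (\ref{coeff})
\State Compute $V_s$, $\hat G_s$, $S_{s+1}$ and $\hat x_{s+1}$ from (\ref{recursion})
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:cost}
For a standard prior, each sample can be processed with $O((n+m)^3)$ arithmetic operations and at most one evaluation of $\theta_c$ at an $n\times n$ matrix. The bound holds at every time step and does not depend on $L$.
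\end{proposition}
\begin{pf}
It suffices to maintain the product of the last $\ell=L-1$ tuples with a bounded number of $\star$ operations per sample. We use a block scheme of the kind studied in \cite{THS,MR}. The case $\ell\le1$ is trivial. Otherwise put $h=\lfloor\ell/2\rfloor$ and divide time into the blocks $\{kh,\dots,(k+1)h-1\}$. When a tuple arrives, we extend the running product of the current block. We also compute and store one more suffix product of the preceding block, working from right to left. Thus all the suffix products of block $k$ are available once block $k+1$ is complete.

Consider a window of length $\ell\in\{2h,2h+1\}$ which starts in block $k$. Its last index lies between $(k+2)h-1$ and $(k+3)h-1$. So the window consists of a suffix of block $k$, the whole of block $k+1$, and a possibly empty prefix of block $k+2$. These three products are available when its last tuple arrives. In total we use at most four $\star$ operations per sample.\qed
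\end{pf}

\textbf{Computational complexity.} The efficient algorithm of \cite{YZ} updates $O(L^2)$ blocks of size $n\times n$ per sample and solves one scalar equation for the risk sensitivity parameter. Algorithm~\ref{alg} solves the same scalar equation, performs $O(1)$ matrix operations per sample, and stores $O(L)$ tuples. For a prior which is not standard, $\hat x_0$ and $S_0$ are obtained from the first $L$ stages of Lemma~\ref{lem:stage}, after which the same bound applies.

\section{Dependence on the lag}\label{sec:lag}

From now on $c_t=c$ and $\rho=\rho(c)$. We assume that
\begin{equation}\label{H}
(A,C)\text{ is detectable and }(\bar A,\bar Q^{1/2})\text{ is stabilizable.}
\end{equation}
The second condition always holds in the setting of \cite{YZ}, where $\bar Q>0$. We use the following classical fact, see \cite[Ch.~4]{AM} and \cite[Ch.~14]{KSH}. Under (\ref{H}), for every $P_0\ge0$, the covariance $P_t$ and the gain $\Gamma_t$ of the nominal Kalman predictor converge to limits $P\ge\bar Q$ and $\Gamma$ which do not depend on $P_0$, and the matrix
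\[
F=A-\Gamma C
\]
has spectral radius $r<1$. We write $\Lambda=CPC^\top+R$ and
\[
c^\star=\delta(r^{-2})=\tfrac12(r^{-2}-1+2\ln r),
\]
with $c^\star=\infty$ if $r=0$. Thus $c<c^\star$ if and only if $\rho r^2<1$. For $c>c^\star$ define
\[
\mu=\mu(c)=\min\{|\lambda|:\ \lambda\text{ is an eigenvalue of }F,\ \rho|\lambda|^2>1\},
\]
and let $d$ be the largest size of a Jordan block of $F$ with an eigenvalue of modulus $\mu$.

The excess error of the robust smoother under the nominal model is
\[
\mathsf e_s=\Es\|x_s-\hat x_s\|^2-\Es\|x_s-\check x_s\|^2=\Es\|\hat x_s-\check x_s\|^2 .
\]
We study twice the long-run value of the game, and the long-run excess error, over the priors allowed in the theorem of \cite{YZ}:
\[
\mathcal V_L=\sup_{\tilde V_0>0}\ \limsup_{s\to\infty}\tr V_s,\qquad
\mathcal E_L=\sup_{\tilde V_0>0}\ \limsup_{s\to\infty}\mathsf e_s .
\]
The letters $K$ and $\kappa$ denote positive constants which may change from line to line. They depend only on the model and on $c$, and never on $L$, $s$ or the prior.

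Put $F_L(V)=A_L-G_L(V)C_L$. Completing the square shows that, for every matrix $G$,
\begin{equation}\label{R1}
\begin{aligned}
\Rc_L(V)\le{}&(A_L-GC_L)V(A_L-GC_L)^\top\\
&+(B_L-GD_L)(B_L-GD_L)^\top,
\end{aligned}
\end{equation}
with equality for $G=G_L(V)$. In particular $\Rc_L$ is order preserving. For $V,V'\ge0$ and $Z=V'-V$ we also have the usual difference identities
\begin{align}
G_L(V')-G_L(V)&=F_L(V)ZC_L^\top\Lambda_L(V')^{-1},\label{R2}\\
\Rc_L(V')-\Rc_L(V)&=F_L(V)\big[Z-ZC_L^\top\Lambda_L(V')^{-1}C_LZ\big]F_L(V)^\top .\label{R3}
\end{align}

The first lemma shows how the lag enters the reduced model. The closed loop poles are the same for all $L$, while the output matrix is exponentially small.

\begin{lem}\label{lem:stat}
Let $T_L=(I+P\Omega_L)^{-1}$, $\Sigma_L=T_LP$ and $\bar G_L=G_L(\Sigma_L)$. Then $\Omega_L$, $T_L$ and $T_L^{-1}$ are bounded in $L$, $0\le\Sigma_L\le P$, and
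\begin{equation}\label{stat}
\begin{aligned}
\Rc_L(\Sigma_L)&=\Sigma_L, &\qquad \Lambda_L(\Sigma_L)&=\Lambda,\\
F_L(\Sigma_L)&=T_LFT_L^{-1}, & C_L&=CF^LT_L^{-1}.
\end{aligned}
\end{equation}
For every prior, $\check S_s\to\Sigma_L$ and $\check G_s\to\bar G_L$ as $s\to\infty$.
\end{lem}
\begin{pf}
Run the Kalman predictor from a known state $x_0=x$, that is, with $P_0=0$. Its innovation at time $j$ has covariance $\Lambda_j\ge R$. For fixed data it is affine in $x$ with coefficient $-C\Phi_j$, where $\Phi_j=(A-\Gamma_{j-1}C)\cdots(A-\Gamma_0C)$. Hence
\[
\Omega_L=\sum_{j<L}\Phi_j^\top C^\top\Lambda_j^{-1}C\Phi_j .
\]
Since $A-\Gamma_jC\to F$, the matrices $\Phi_j$ decay geometrically, so $\Omega_L$ converges to some $\Omega_\infty\ge0$. The matrix $I+P\Omega$ is invertible for every $\Omega\ge0$. This proves the boundedness claims.

By (\ref{bayes}), $\check S_s=(I+P_s\Omega_L)^{-1}P_s$, which lies between $0$ and $P_s$ and tends to $\Sigma_L$. Now take $x_0\sim\Nc(x,P)$. The Kalman predictor is then stationary, so $\check S_s=\Sigma_L$ for all $s$, and the innovations have covariance $\Lambda$. By Remark~\ref{rmk:nominal}, this gives the first line of (\ref{stat}). Evaluate all the estimates at the data $y\equiv0$. The predicted states are $F^tx$, the smoothed states are $\check x_s=T_LF^sx$, and $a_s=b_s=0$. The recursion for $\check x_1$ and the prediction of $y_L$ give $T_LFx=F_L(\Sigma_L)T_Lx$ and $CF^Lx=C_LT_Lx$. Since $x$ is arbitrary, the second line follows.\qed
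\end{pf}

\begin{lem}\label{lem:excess}
For every prior, $\check S_s\le S_s$, $\mathsf e_s\le\tr S_s$, and
\[
\limsup_{s\to\infty}\mathsf e_s\ge\kappa\limsup_{s\to\infty}\|\hat G_s-\bar G_L\|^2 .
\]
\end{lem}
\begin{pf}
In Lemma~\ref{lem:stage}, $\hat\xi_{t+1}=\tilde A\hat\xi_t+\tilde G_t(y_t-\tilde C\hat\xi_t)$, where $\tilde G_t$ is the Kalman gain computed from $\tilde V_t$. The nominal second moment $\tilde M_t$ of $\xi_t-\hat\xi_t$ is therefore updated by the order preserving map
\[
X\mapsto(\tilde A-\tilde G_t\tilde C)X(\tilde A-\tilde G_t\tilde C)^\top+(\tilde B-\tilde G_tD)(\tilde B-\tilde G_tD)^\top .
\]
This map sends $\tilde V_t$ to $\tilde P_{t+1}\le\tilde V_{t+1}$. Since $\tilde M_0=\tilde V_0$, induction gives $\tilde M_{t+1}\le\tilde P_{t+1}$. Thus $\check S_s\le\Es(x_s-\hat x_s)(x_s-\hat x_s)^\top\le S_s$, which proves the first two claims.

By Remark~\ref{rmk:nominal}, the difference $\tilde x_s=\hat x_s-\check x_s$ satisfies
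\begin{equation}\label{diff}
\tilde x_{s+1}=(A_L-\hat G_sC_L)\tilde x_s+(\hat G_s-\check G_s)\nu_{s+L}.
\end{equation}
Here $\nu_{s+L}$ is the nominal innovation. It is centered and independent of $\tilde x_s$, and its covariance is at least $R$. Hence $\mathsf e_{s+1}\ge\kappa\|\hat G_s-\check G_s\|^2$. It remains to recall that $\check G_s\to\bar G_L$.\qed
\end{pf}

Fix a real invertible matrix $W$ such that $W^{-1}FW=\diag(F_+,F_-)$, where $F_+$ has the eigenvalues with $\rho|\lambda|^2\ge1$ and $F_-$ has the others. Write $CW=[\,C_+\;\,C_-\,]$. Either block may be empty, in which case its norm is zero.

\begin{lem}\label{lem:upper}
Suppose that every unobservable eigenvalue $\lambda$ of $(A,C)$ satisfies $\rho|\lambda|^2<1$. Then, for every $L\ge1$ and every prior,
\[
\limsup_{s\to\infty}\tr V_s\le K\big(1+\|F_+^{-L}\|^2\big).
\]
\end{lem}
\begin{pf}
The pairs $(A,C)$ and $(F,C)$ have the same unobservable eigenvalues, so $(F_+,C_+)$ is observable. Choose $\Gamma_+$ such that $F_+-\Gamma_+C_+$ is nilpotent, and set
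\[
U_L=T_LW\diag(F_+^{-L},I),\qquad G=\bar G_L+U_L\begin{bmatrix}\Gamma_+\\0\end{bmatrix}.
\]
By (\ref{stat}), $C_LU_L=[\,C_+\;\,C_-F_-^L\,]$ and
\[
M_L:=U_L^{-1}(A_L-GC_L)U_L=\begin{bmatrix}F_+-\Gamma_+C_+&-\Gamma_+C_-F_-^L\\0&F_-\end{bmatrix}.
\]
The diagonal blocks do not depend on $L$ and have spectral radius less than $\rho^{-1/2}$. The off-diagonal block is bounded in $L$. Therefore $\sum_{k\ge0}\rho^k\|M_L^k\|^2\le K$. Next, let
\[
N_L:=U_L^{-1}(B_L-GD_L)=U_L^{-1}(B_L-\bar G_LD_L)-\begin{bmatrix}\Gamma_+\\0\end{bmatrix}D_L .
\]
We have $\|U_L^{-1}\|\le K$ and $D_LD_L^\top\le\Lambda$. The equality case of (\ref{R1}) at $V=\Sigma_L$ gives $\|B_L-\bar G_LD_L\|^2\le\|P\|$. Thus $\|N_L\|\le K$.

By (\ref{R1}) and $V_s\le\rho S_s$, the matrices $X_s=U_L^{-1}S_sU_L^{-\top}$ satisfy
\[
X_{s+1}\le\rho M_LX_sM_L^\top+N_LN_L^\top .
\]
Iterating, we get $\limsup_s\|X_s\|\le K$. Hence $\limsup_s\tr V_s\le K\|U_L\|^2$.\qed
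\end{pf}

The converse is harder, because nature divides the tolerance among the eigenvalues of $S_s$, so that the bound $V_s\le\rho S_s$ can be far from tight. We construct a trajectory on which $S_s$ stays close to rank one, and we keep its leading direction near the modes of modulus $\mu$.

\begin{lem}\label{lem:lower}
Let $c>c^\star$ and $\omega_L=L^{d-1}\mu^L$. For every sufficiently large $L$ there is $\tilde V_0>0$ such that $\liminf_s\|S_s\|\ge\kappa\,\omega_L^{-2}$. If the sequence $(S_s)$ generated by this prior is bounded, then also $\limsup_s\|\hat G_s-\bar G_L\|\ge\kappa\,\omega_L^{-1}$.
\end{lem}
\begin{pf}
\emph{Step 1: an exact splitting.} Suppose that $S_s=E_s+z_sz_s^\top$ with $E_s\ge0$ and $z_s\ne0$. Put $\theta_s=\theta_c(S_s)$. Then $\theta_s\le\|z_s\|^{-2}$ and $I-\theta_sE_s>0$. Applying the Sherman--Morrison formula to $V_s=\theta_s^{-1}[(I-\theta_sS_s)^{-1}-I]$ gives $V_s=E_s'+w_sw_s^\top$, where
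\[
E_s'=E_s(I-\theta_sE_s)^{-1},\qquad w_s=\sqrt{\alpha_s}\,(I-\theta_sE_s)^{-1}z_s,
\]
and
\begin{equation}\label{alpha}
\alpha_s=\frac{\det(I-\theta_sE_s)}{\det(I-\theta_sS_s)}\ge\rho\det(I-\theta_sE_s)
\end{equation}
by Lemma~\ref{lem:psi}. Let $\beta_s=w_s^\top C_L^\top\Lambda_L(E_s')^{-1}C_Lw_s$. By (\ref{R3}), $S_{s+1}=E_{s+1}+z_{s+1}z_{s+1}^\top$ with
\begin{equation}\label{split}
E_{s+1}=\Rc_L(E_s'),\qquad z_{s+1}=(1+\beta_s)^{-1/2}F_L(E_s')w_s .
\end{equation}
In terms of $u_s=T_L^{-1}z_s$, this reads
\begin{equation}\label{urec}
u_{s+1}=\sqrt{\frac{\alpha_s}{1+\beta_s}}\;\tilde u_s,\qquad \tilde u_s=(F+\Delta_s)u_s,
\end{equation}
where $\Delta_s=T_L^{-1}F_L(E_s')(I-\theta_sE_s)^{-1}T_L-F$.

\emph{Step 2: an invariant region.} Write $\mathbb R^n=\Uc^>\oplus\Uc^=\oplus\Uc^<$, where the summands are the real spectral subspaces of $F$ for the eigenvalues of modulus greater than, equal to, and less than $\mu$. Superscripts denote the components of a vector. We put $\Uc^\ge=\Uc^>\oplus\Uc^=$ and $u^\ge=u^>+u^=$. Fix $0<h<\mu/6$ so small that $r+h<1$, every other eigenvalue modulus differs from $\mu$ by more than $6h$, and
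\[
q:=\rho^{-1}(\mu-3h)^{-2}<1 .
\]
Rescale a real Jordan basis so that the nilpotent part of $F$ has norm at most $h$. This gives a Euclidean norm $|u|=\|\Xi u\|$ for which the three subspaces are orthogonal, the operator norm satisfies $|F|<1$, and
\begin{align*}
|Fu|&\ge(\mu+5h)|u| &&\text{on }\Uc^>,\\
(\mu-h)|u|\le|Fu|&\le(\mu+h)|u| &&\text{on }\Uc^=,\\
|Fu|&\le(\mu-5h)|u| &&\text{on }\Uc^<.
\end{align*}
Define
\[
\chi_s=\|\Xi T_L^{-1}(E_s-\Sigma_L)T_L^{-\top}\Xi^\top\|,\qquad \psi_s=|u_s^\ge|^{-2}.
\]
For $0<\epsilon<1$, consider the region
\begin{equation}\label{region}
E_s\ge\Sigma_L,\qquad \chi_s\le\epsilon,\qquad \psi_s\le\epsilon^2,\qquad |u_s^<|\le|u_s^\ge| .
\end{equation}
We show that it is invariant if $\epsilon$ is small and then $L$ is large. The constants $K$ below do not depend on $\epsilon$.

Assume (\ref{region}) at time $s$. Then $\|E_s\|\le K$ and $\theta_s\le K\psi_s$. For small $\epsilon$ it follows that
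\[
\|(I-\theta_sE_s)^{-1}-I\|\le K\psi_s,\qquad 0\le E_s'-E_s\le K\psi_sI .
\]
By (\ref{R2}), (\ref{stat}) and (\ref{alpha}),
\begin{equation}\label{pert}
\|G_L(E_s')-\bar G_L\|+|\Delta_s|\le K(\chi_s+\psi_s),\qquad \alpha_s\ge\rho(1-K\psi_s).
\end{equation}
We take $\epsilon$ so small that $2|\Delta_s|\le h$ and $\alpha_s(\mu-2h)^2\ge q^{-1}$. Monotonicity and (\ref{R3}) give
\[
0\le E_{s+1}-\Sigma_L\le F_L(\Sigma_L)(E_s'-\Sigma_L)F_L(\Sigma_L)^\top .
\]
Therefore
\begin{equation}\label{chi}
\chi_{s+1}\le|F|^2\chi_s+K\psi_s,
\end{equation}
which is at most $\epsilon$ for small $\epsilon$. We now fix $\epsilon$, independently of $L$.

Since $|u_s|\le\sqrt2\,|u_s^\ge|$, we have $|\Delta_su_s|\le h|u_s^\ge|$. Thus
\[
|\tilde u_s^\ge|\ge(\mu-2h)|u_s^\ge|,\qquad |\tilde u_s^<|\le(\mu-4h)|u_s^\ge| .
\]
So the last condition in (\ref{region}) is preserved, and (\ref{urec}) gives
\begin{equation}\label{psi0}
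\psi_{s+1}\le\frac{(1+\beta_s)\psi_s}{\alpha_s(\mu-2h)^2}\le(1+\beta_s)\,q\,\psi_s .
\end{equation}
On $\Uc^=\oplus\Uc^<$, the norm of $F^L$ is at most $K\omega_L$. Since $C_Lz_s=CF^Lu_s$,
\[
\sqrt{\beta_s/\alpha_s}\le K\|C_L(I-\theta_sE_s)^{-1}z_s\|
\le K\omega_L|u_s|+K\|F^L\|\big(|u_s^>|+\psi_s|u_s|\big).
\]
We insert this in the first inequality of (\ref{psi0}) and use $\psi_s|u_s|^2\le2$. This gives
\begin{equation}\label{psi}
\psi_{s+1}\le q\psi_s+K\omega_L^2+K\|F^L\|^2\big(\psi_s|u_s^>|^2+\psi_s^2\big).
\end{equation}
The last bracket is at most $2$. Hence $\psi_{s+1}\le\epsilon^2$ for all large $L$, and (\ref{region}) is invariant.

\emph{Step 3: priors which enter the region.} Let $\mathcal S=\{u\in\Uc^\ge:|u|=1\}$. For $u\in\mathcal S$ and $0\le\varsigma\le1$, take
\[
\tilde V_0=\diag(P,0,\dots,0)+\varsigma I+(\mathbf 1\otimes u)(\mathbf 1\otimes u)^\top,
\]
where $\mathbf 1\in\mathbb R^{L+1}$ is the vector of ones. In other words, each block of $\xi_0$ contains the common term $\zeta u$ with $\zeta\sim\Nc(0,1)$, and the blocks are independent given $\zeta$.

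Adjoin $\zeta$ to the variables in (\ref{path}) with $t=L-1$, and condition on $y_{L-1}$. Let $\sigma^2=\sigma^2(u,\varsigma)$ be the variance of $\zeta$ under the resulting law. The weights involve only states with negative index, so they do not affect the conditional law of $x_0$ given $\zeta$. By (\ref{bayes}), $S_0=E_0+z_0z_0^\top$ with
\[
E_0=T_{L,\varsigma}(P+\varsigma I),\qquad z_0=\sigma T_{L,\varsigma}u,\qquad T_{L,\varsigma}=\big(I+(P+\varsigma I)\Omega_L\big)^{-1}.
\]
The derivative of $E_0$ in $\varsigma$ is $T_{L,\varsigma}T_{L,\varsigma}^\top$, so $E_0>\Sigma_L$ for $\varsigma>0$.

Suppose first that $\varsigma=0$. At each stage $t\le L-2$, the state being estimated equals $\zeta u$ up to a constant. Its covariance has rank one, so nature multiplies the variance of $\zeta$ by exactly $\rho$, by Lemma~\ref{lem:psi}. Given $\zeta$, the Kalman predictor is stationary. Thus the observation $y_t$ adds $\|\Lambda^{-1/2}CF^tu\|^2$ to the precision of $\zeta$. Consequently,
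\[
\sigma^{-2}(u,0)=\rho^{1-L}+\sum_{t=0}^{L-1}\rho^{t+1-L}\|\Lambda^{-1/2}CF^tu\|^2 .
\]
This tends to zero as $L\to\infty$, uniformly on $\mathcal S$. For large $L$ and $\varsigma=0$ we therefore have $\chi_0=0$, $u_0^<=0$ and $\psi_0=\sigma^{-2}<\epsilon^2$.

The function $\sigma$ is even in $u$, as we see by replacing $\zeta$ with $-\zeta$. It is also continuous on $\mathcal S\times[0,1]$. Indeed, it results from finitely many Gaussian conditionings, with innovation covariance at least $R$, and updates of the form (\ref{Vaug}) with $S\ne0$. By compactness we can fix $\varsigma>0$, depending on $L$, such that (\ref{region}) holds at $s=0$ with strict inequalities for all $u\in\mathcal S$. For this choice $\tilde V_0>0$.

\emph{Step 4: choice of the direction.} By Step 2, (\ref{region}) holds for all $s$ and all $u\in\mathcal S$. By (\ref{split}), $E_s$ is an even continuous function of $u$, and $u_s$ is an odd continuous function of $u$. We claim that some $u\in\mathcal S$ satisfies
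\begin{equation}\label{cone}
|u_s^>|\le|u_s^=|\qquad\text{for all }s\ge0 .
\end{equation}
This is trivial if $\Uc^>=\{0\}$. Otherwise, suppose that $|u_s^>|>|u_s^=|$ at some time $s$. Then $|u_s|\le2|u_s^>|$, and
\[
|\tilde u_s^>|\ge(\mu+4h)|u_s^>|>(\mu+2h)|u_s^>|\ge|\tilde u_s^=| .
\]
So a violation of (\ref{cone}) persists at all later times.

The Borsuk--Ulam theorem states that an odd continuous map from the unit sphere of $\mathbb R^k$ to $\mathbb R^j$ has a zero if $j<k$ \cite{Mat}. Since $\dim\Uc^><\dim\Uc^\ge$, for every integer $N$ there is $u\in\mathcal S$ with $u_N^>=0$. For this $u$, the inequality in (\ref{cone}) holds for all $s\le N$. The sets of $u\in\mathcal S$ with the latter property are nonempty, compact and decreasing in $N$. Any point of their intersection satisfies (\ref{cone}). We fix such a point.

\emph{Step 5: size of the covariance.} Let $\tau_s=|u_s^>|/|u_s^=|\le1$. Now $|u_s|\le2|u_s^=|$, so that
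\[
|\tilde u_s^>|\ge\big((\mu+5h)\tau_s-2|\Delta_s|\big)|u_s^=|,\qquad |\tilde u_s^=|\le(\mu+2h)|u_s^=| .
\]
Hence
\begin{equation}\label{tau}
(\mu+5h)\tau_s\le(\mu+2h)\tau_{s+1}+2|\Delta_s| .
\end{equation}
Let $\bar\chi,\bar\psi,\bar\tau$ be the upper limits of $\chi_s,\psi_s,\tau_s$ as $s\to\infty$. All three are at most $1$. By (\ref{chi}), $\bar\chi\le K\bar\psi$. By (\ref{pert}) and (\ref{tau}), $\bar\tau\le K\bar\psi$. Since $\psi_s|u_s^>|^2\le\tau_s^2$, inequality (\ref{psi}) yields
\[
\bar\psi\le K\omega_L^2+K\|F^L\|^2\bar\psi^2 .
\]
For large $L$ the last term is at most $\bar\psi/2$. Thus $\bar\psi\le K\omega_L^2$, and
\begin{equation}\label{zlarge}
\liminf_{s\to\infty}\|S_s\|\ge\liminf_{s\to\infty}\|z_s\|^2\ge\kappa\,\omega_L^{-2}.
\end{equation}

\emph{Step 6: size of the gain.} If $(S_s)$ is bounded, then $\psi_s$ does not tend to zero. By (\ref{psi0}), we then have $1+\beta_s\ge q^{-1/2}$ for infinitely many $s$. By (\ref{R2}), (\ref{split}) and the Sherman--Morrison formula,
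\[
\hat G_s-G_L(E_s')=(1+\beta_s)^{-1/2}\,z_{s+1}\,w_s^\top C_L^\top\Lambda_L(E_s')^{-1}.
\]
Since $\|\Lambda_L(E_s')\|\le K$, the squared norm of this matrix is at least $\kappa\|z_{s+1}\|^2\beta_s/(1+\beta_s)$. Together with (\ref{pert}) and (\ref{zlarge}), this gives
\[
\limsup_{s\to\infty}\|\hat G_s-\bar G_L\|\ge\kappa\,\omega_L^{-1}-K .
\]
Since $\omega_L\to0$, the claim follows for large $L$.\qed
\end{pf}

\begin{thm}\label{thm:threshold}
Assume $DD^\top>0$, condition (\ref{H}) and $c_t=c>0$.
\begin{enumerate}
\item[(a)] Let $c<c^\star$. Then, for all $L\ge1$,
\[
\mathcal V_L\le K,\qquad \mathcal E_L\le K\|CF^L\|^2 .
\]
If $P>0$, then also $\limsup_s\mathsf e_s\ge\kappa\|CF^L\|^2$ for every prior.
\item[(b)] Let $c>c^\star$. Then $\mathcal V_L\ge\kappa L^{-2(d-1)}\mu^{-2L}$ for all large $L$. Suppose in addition that no eigenvalue of $F$ satisfies $\rho|\lambda|^2=1$, and that every unobservable eigenvalue of $(A,C)$ satisfies $\rho|\lambda|^2<1$. Then, for all large $L$,
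\[
\kappa L^{-2(d-1)}\mu^{-2L}\ \le\ \mathcal E_L\ \le\ \mathcal V_L\ \le\ KL^{2(d-1)}\mu^{-2L}.
\]
\item[(c)] Let $(A,C)$ be observable, $P>0$ and $\rho(\det F)^2>1$. Then, for all $L\ge1$ and for every prior, including the standard ones,
\[
\limsup_{s\to\infty}\mathsf e_s\ge\kappa\|CF^L\|^{-2}.
\]
\end{enumerate}
\end{thm}
\begin{pf}
By (\ref{stat}),
\begin{equation}\label{loop}
T_L^{-1}(A_L-\hat G_sC_L)T_L=F-T_L^{-1}(\hat G_s-\bar G_L)CF^L .
\end{equation}

(a) Every unobservable eigenvalue of $(A,C)$ is an eigenvalue of $F$. Since $\rho r^2<1$, Lemma~\ref{lem:upper} applies with $F_+$ empty and gives $\mathcal V_L\le K$. By (\ref{R2}),
\begin{equation}\label{gaindiff}
\hat G_s-\bar G_L=T_LFT_L^{-1}(V_s-\Sigma_L)C_L^\top\Lambda_L(V_s)^{-1},
\end{equation}
so $\limsup_s\|\hat G_s-\bar G_L\|\le K\|CF^L\|$.

Choose a Euclidean norm $|\cdot|$ and a number $q_0$ with $|F|<q_0<1$. There is $\epsilon_0>0$ such that, if $\|CF^L\|\le\epsilon_0$, the matrix (\ref{loop}) has norm at most $q_0$ for all large $s$. The innovation covariances tend to $\Lambda$. Hence (\ref{diff}) gives, for large $s$,
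\[
\Es|T_L^{-1}\tilde x_{s+1}|^2\le q_0^2\,\Es|T_L^{-1}\tilde x_s|^2+K\|\hat G_s-\check G_s\|^2 .
\]
It follows that $\limsup_s\mathsf e_s\le K\|CF^L\|^2$. If $\|CF^L\|>\epsilon_0$, the same bound follows from $\mathsf e_s\le\tr V_s$.

Now let $P>0$. Then $\Sigma_L=(P^{-1}+\Omega_L)^{-1}\ge\kappa I$. Since $S_s\ge\check S_s\to\Sigma_L$, we have $\kappa I\le S_s\le KI$ for large $s$. Lemma~\ref{lem:psi} implies $\theta_c(S_s)\|S_s\|\ge1-\rho^{-1/n}$. Therefore $V_s-S_s\ge\theta_c(S_s)S_s^2\ge\kappa I$, and $V_s-\Sigma_L\ge\kappa I$ for large $s$. Multiply (\ref{gaindiff}) on the left by $CF^LF^\dagger T_L^{-1}$, where $F^\dagger$ is the pseudo-inverse. Since $F^LF^\dagger F=F^L$, we obtain
\[
K\|CF^L\|\,\|\hat G_s-\bar G_L\|\ge\|C_L(V_s-\Sigma_L)C_L^\top\Lambda_L(V_s)^{-1}\|\ge\kappa\|CF^L\|^2 .
\]
The lower bound is trivial if $CF^L=0$, and otherwise it follows from Lemma~\ref{lem:excess}.

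(b) The first claim follows from Lemma~\ref{lem:lower} and $V_s\ge S_s$. Under the additional hypotheses, the smallest modulus of an eigenvalue of $F_+$ is $\mu$. Thus $\|F_+^{-L}\|\le KL^{d-1}\mu^{-L}$, and Lemma~\ref{lem:upper} gives the upper bound. In particular, $(S_s)$ is bounded for every prior. The second part of Lemma~\ref{lem:lower} and Lemma~\ref{lem:excess} then give the other two inequalities.

(c) All the eigenvalues of $F$ have modulus less than one, so each satisfies $\rho|\lambda|^2\ge\rho(\det F)^2>1$. By Lemma~\ref{lem:upper}, $(S_s)$ is bounded. Moreover, $S_s\ge\check S_s>0$ for large $s$. The equality case of (\ref{R1}) and Lemma~\ref{lem:psi} give
\[
\det S_{s+1}\ge\rho\,\det(A_L-\hat G_sC_L)^2\,\det S_s .
\]
Choose $q_1>1$ and $\epsilon_1>0$ such that $\rho\det(F-X)^2\ge q_1$ whenever $\|X\|\le\epsilon_1$. If $\|T_L^{-1}(\hat G_s-\bar G_L)CF^L\|\le\epsilon_1$ held for all large $s$, then (\ref{loop}) would give $\det S_s\to\infty$, a contradiction. Hence $\|\hat G_s-\bar G_L\|\ge\kappa\|CF^L\|^{-1}$ infinitely often. Lemma~\ref{lem:excess} concludes the proof.\qed
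\end{pf}

\begin{corollary}\label{cor:rate}
Let $(A,C)$ be observable and $\bar Q>0$. If no eigenvalue of $F$ satisfies $\rho|\lambda|^2=1$, which excludes at most $n$ tolerances, then
\[
\lim_{L\to\infty}\mathcal E_L^{1/(2L)}=
\begin{cases} r, & c<c^\star,\\ 1/\mu(c), & c>c^\star.\end{cases}
\]
If $n=1$, the same limit holds with $\mathcal E_L$ replaced by $\limsup_s\mathsf e_s$, for any choice of the priors.
\end{corollary}
\begin{pf}
Condition (\ref{H}) holds and $P\ge\bar Q>0$. Since $(F,C)$ is observable,
\[
\|F^L\|\le K\max_{0\le j<n}\|CF^{L+j}\|\le K\|CF^L\| .
\]
Hence $\|CF^L\|^{1/L}\to r$, and the first claim follows from (a) and (b). If $n=1$, then $c>c^\star$ is equivalent to $\rho(\det F)^2>1$, so (c) applies. The upper bounds in (a) and (b) were proved for every prior.\qed
\end{pf}

\begin{rmk}
Exponential growth of the value for $c>c^\star$ does not require a finely tuned prior. By (\ref{psi}) and $\omega_L\le K\|F^L\|$, every trajectory in the region (\ref{region}) satisfies $\liminf_s\|S_s\|\ge\kappa\|F^L\|^{-2}$. The inequalities obtained in Step 3 are strict, and $S_0$ is continuous in $\tilde V_0$. A small change of $\tilde V_0$ can thus be absorbed in $E_0$, and this bound holds on an open set of priors. Step 4 is needed only to reach the faster rate $\mu^{-2L}$.
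\end{rmk}

\section{Examples}\label{sec:examples}

\textbf{A random walk.} Let $n=m=1$, $A=C=R=1$, $BD^\top=0$ and $BB^\top=1/90$. Then $P=1/9$, $\Lambda=10/9$, $F=0.9$ and $c^\star\approx0.0119$. The classical formula $\Sigma_L=P-P^2\Lambda^{-1}\sum_{j<L}F^{2j}$ gives $T_L=(0.9+0.81^L)/1.9$.

The map $S\mapsto\Rc_L(\rho S)$ is increasing, concave, bounded, and positive at zero. Hence $S_s$ converges to its unique fixed point for every prior. Put $j_L=F^{2L}/(\Lambda T_L^2)$ and $\beta=j_L\lim_s(V_s-\Sigma_L)>0$. From (\ref{R2}), (\ref{R3}) and (\ref{diff}) we obtain
\[
\beta=(\rho-1)j_L\Sigma_L+\frac{\rho F^2\beta}{1+\beta},\qquad
\lim_{s\to\infty}\mathsf e_s=\frac{F^2\beta^2}{j_L\big((1+\beta)^2-F^2\big)} .
\]
Table~\ref{tab} evaluates these formulas on both sides of the threshold. For $c\approx0.047$ and $L=50$, the nominal mean square error of the robust smoother is about $10^4$ times that of the standard smoother.

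\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & $L=10$ & $L=20$ & $L=50$\\
\hline
Error $\Sigma_L$ of the standard smoother & $0.060$ & $0.053$ & $0.053$\\
Excess for $\rho=1.1$ ($c\approx0.0023$) & $3.1\cdot10^{-3}$ & $5.5\cdot10^{-4}$ & $1.1\cdot10^{-6}$\\
Excess for $\rho=1.5$ ($c\approx0.047$) & $0.19$ & $1.0$ & $5.3\cdot10^{2}$\\
\hline
\end{tabular}
\caption{Steady state mean square errors for the random walk under the nominal model.}\label{tab}
\end{table}

\textbf{Target tracking.} The tracking model of \cite{YZ} consists of two independent sampled double integrators. Each has sampling period $0.01$, noise intensity $20$, and position measurements of unit variance. The poles of the Kalman predictor are the zeros of the output spectrum inside the unit circle. They solve
\[
(z-2+z^{-1})^2+2\cdot10^{-5}\,\frac{z+4+z^{-1}}{6}=0 .
\]
For each axis they form a conjugate pair of modulus $r\approx0.954$. Thus $d=1$ and $c^\star\approx2.3\cdot10^{-3}$.

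The two tolerances used in \cite{YZ}, where $L=20$, lie on opposite sides of this threshold. For $c=10^{-3}$, the long-run value is bounded uniformly in the lag and in the prior. For $c=5\cdot10^{-3}$, both $\mathcal V_L$ and $\mathcal E_L$ are of exact order $r^{-2L}$, where $r^{-2}\approx1.10$.

\section{Conclusion}\label{sec:conclusion}

The robust fixed-lag smoothing game of \cite{YZ} is solved by a Riccati iteration of the order of the nominal model, at a cost per sample independent of the lag. In the reduced model the closed loop poles do not move with the lag, while the output matrix decays like $CF^L$. This leads to the threshold $c^\star=\frac12(r^{-2}-1+2\ln r)$ and to matching exponential rates on both sides of it.

Two cases remain open. We have not determined the exact rate at the tolerances for which $\rho|\lambda|^2=1$ for some pole $\lambda$, which include $c^\star$ itself. Also, for $n\ge2$ the lower bound of Theorem~\ref{thm:threshold}(b) concerns the worst prior. For standard priors we have proved exponential growth only under the stronger hypotheses of part (c).

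\end{document}
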